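# Emergence of Homophily One Bank at a Time: Polynomial, Exponential and Super-Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng, Yang and Wang (2025) bound by $O(n^2)$ the time in which $n$ banks sort themselves into fire-sale clusters, for a process that moves whole groups in a prescribed direction. We ask how far such a guarantee extends to individual decisions. We keep their one-industry clearing equations and let one bank at a time move to its best cluster among those whose members do not object. The process always stops, but its duration depends on the order of turns. With uniformly random turns, the expected time is polynomial. If every bank has a turn in every round, the worst case is $2^{\Theta(n)}$ rounds. With an unrestricted order and large $n$, the worst case lies between $(n/(37\ln n))^n$ and $(n/\ln n)^n$ moves, which is within a factor $2^{O(n)}$ of the number of all partitions. Both lower bounds start from a single cluster and hold for every leverage requirement, shock and positive price impact.

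## 1 Introduction

**Motivation** In the model of Weng, Yang and Wang (2025), henceforth WYW, a shock forces banks to shrink their balance sheets. Banks in the same cluster share the resulting devaluation, so the amount that each must sell depends on its companions. WYW's *perfection dynamics* start with all banks together and repeatedly send groups on to the next cluster. They report that no bank returns to a cluster it has left and that the process takes time $O(n^2)$.

Their theory is motivated by individual incentives, so it is natural to seek a version in which nobody organizes the groups. The prospects look good. Each bank is described by two numbers, and all members of a cluster agree on how to rank it. We may further require that a bank always takes its best option and never enters a cluster against the interest of its members. We show that these conditions guarantee termination and almost nothing about its speed. Random turns, however, restore a polynomial bound.

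**Results** Throughout, there is one industry, entry requires consent, and credit-creating banks cannot move.

| Order of turns | Worst-case duration with $n$ banks | Result |
|---|---|---|
| Unrestricted | $(\Theta(n/\log n))^n$ moves | Theorem 4.1 |
| Every bank in every round | $2^{\Theta(n)}$ rounds | Theorem 4.2 |
| Independent and uniform | $O(n^7)$ turns in expectation | Theorem 4.3 |

The main result is the first lower bound. It shows that the trivial estimate, which counts all partitions, can be improved by at most a factor $2^{O(n)}$. Long runs do not need exponentially large numbers: for each fixed $\delta>0$, polynomially bounded data already allow $n^{(1-\delta)n}$ moves. In the second lower bound, one bank alternates between two clusters exponentially often. Neither bound contradicts WYW's, which concerns their own process.

**Related Literature** The closest work is WYW, whose model and crowding-out effect we use. We know of no earlier bound for best responses in their model.

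The model is a hedonic game with the common ranking property of Farrell and Scotchmer (1988). Our moves are those of individual stability (Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002). Their termination follows from a known lexicographic potential (Caskurlu and Kizilkaya, 2022).

For other hedonic games, Brandt et al. (2022) prove polynomial bounds under restrictions on preferences. Exponential lower bounds are given by Zech and Bullinger (2025) for contractual moves in additive games, and by Fanelli et al. (2024) for games on trees. The latter note that their bound does not extend to best responses. Ours is super-exponential and uses only best responses.

In general potential games, best responses can run through a large part of the state space (Durand and Gaujal, 2016). There the potential can be chosen freely at every state, whereas we have only $2n$ parameters. The comparison of schedules, and the idea of letting one agent undo the progress of others, are familiar from load balancing (Even-Dar et al., 2007). Goldberg (2004) proves fast convergence of a randomized process in that setting.

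Section 2 sets out the model and Section 3 its basic properties. Section 4 states the theorems and explains the construction. Section 5 discusses their scope, and Section 6 concludes. Proofs are in the appendices.

## 2 Model

**Agents** There is a set $N$ of $n$ banks. Bank $i$ has assets $A_i>0$ and leverage ratio (equity over assets) $\theta^i$. The *environment* consists of a required ratio $\bar\theta\in(0,1)$, a shock $\varepsilon\in(0,1)$ and a price impact $\beta>0$.

**Response to Crisis** After the shock, bank $i$ must reduce its assets by $A_iL^i$, where
$$L^i=\frac{\bar\theta-\theta^i+(1-\bar\theta)\varepsilon}{\bar\theta}.$$
We call $L^i$ its *shortfall*, and call the bank *distressed* if $L^i>0$.

### 2.1 Clearing Process

Banks are partitioned into clusters, which clear separately. The sales $x^i$ in a cluster $S$ solve
$$A_iL^i=x^i+A_i\Big(1-e^{-\beta\sum_{j\in S}x^j}\Big),\qquad i\in S. \tag{2.1}$$
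This is the one-industry system for which WYW analyze their dynamics (their Appendices C and D). Negative sales represent credit creation. Each bank prefers smaller $x^i$.

Call the devaluation $d(S)=1-e^{-\beta\sum_{j\in S}x^j}$ the *level* of $S$. Define
$$f_i(t)=A_i(L^i-t),\qquad g(t)=-\frac{\ln(1-t)}{\beta},\qquad F_S=\sum_{i\in S}f_i,\qquad H_S=F_S-g.$$
On $(-\infty,1)$, the function $H_S$ decreases strictly from $+\infty$ to $-\infty$. Hence (2.1) has a unique solution, given by
$$H_S(d(S))=0,\qquad x^i=f_i(d(S)).$$
Every bank therefore prefers a higher level, and $d(S)>t$ if and only if $H_S(t)>0$. We write $T+i$ for $T\cup\{i\}$.

### 2.2 Moves and Schedules

**Definition 2.1.** *Move.* A bank $i$ makes a move when it leaves its cluster to stand alone or to join another cluster $T$, subject to three conditions:

(i) its own sales fall strictly;

(ii) if it joins $T$, then $T$ *admits* it, meaning that no member of $T$ sells more than before;

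(iii) it had $x^i\ge0$ before leaving.

A *best response* is a move that minimizes the mover's sales. A partition is *stable* if no move exists.

Condition (iii) is WYW's policy switch $p^s=1$.

**Definition 2.2.** *Schedule.* A schedule gives turns to the banks, one at a time. On its turn a bank makes a best response if it has a move, with ties broken arbitrarily. A *round* is a block of consecutive turns that includes every bank at least once.

## 3 Properties of Equilibrium

The first lemma expresses WYW's crowding-out effect in terms of levels.

**Lemma 3.1.** *Crowding-Out Effect.*

(a) For nonempty $T$ and $i\notin T$, the level $d(T+i)$ lies between $d(T)$ and $L^i$, strictly so if they differ. Thus $T$ admits $i$ if and only if $L^i\ge d(T)$.

(b) A move does not raise the level of the cluster left behind.

(c) For a distressed bank, conditions (i) and (ii) imply (iii).

The second lemma is the potential argument of Caskurlu and Kizilkaya (2022).

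**Lemma 3.2.** *Termination.* No sequence of moves visits a partition twice.

For sharper upper bounds we remove clusters once they can no longer change. The remaining banks are *active*, and initially all banks are active. A *top cluster* is a cluster of active banks with the highest level. That level, the *top level*, cannot fall between removals, because a bank leaves a top cluster only for a higher level.

**Lemma 3.3.** *Settlement.*

(a) Let $C$ be a top cluster, of level $t>0$. Suppose that $C$ contains every active bank with $L^i\ge t$, and that $d(\{i\})\le t$ for every active bank. Then no bank ever enters or leaves $C$. We call $C$ *settled* and remove it.

(b) Once no active bank is distressed, each bank makes at most one further best response.

## 4 Characterization of Convergence Time

### 4.1 Convergence Theorems

**Theorem 4.1.** *Unrestricted Schedules.* Fix any environment.

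(a) For $n\ge2$, every sequence of moves has length less than $(n/\ln n)^n$.

(b) For all sufficiently large $n$, some economy of $n$ distressed banks has a sequence of best responses that starts from $\{N\}$ and has length at least
$$\Big(\frac{n}{37\ln n}\Big)^n.$$

(c) For every $\delta>0$ there is a constant $c$ such that, for all sufficiently large $n$, a sequence as in (b) of length at least $n^{(1-\delta)n}$ exists with polynomially bounded data. Specifically, the assets are integers in $[1,n^c]$ times a common unit, and so are the shortfalls.

The schedules in (b) and (c) keep some banks waiting for a very long time. Ruling this out shortens the worst case but leaves it exponential.

**Theorem 4.2.** *Schedules in Rounds.* Fix any environment.

(a) In every economy and from every initial partition, the partition is stable after $2^{n+1}$ rounds.

(b) For $n\ge13$, some economy of $n$ distressed banks has the following schedule from $\{N\}$. After $O(n)$ initial turns come $2^{\lfloor(n-11)/2\rfloor}-1$ rounds, each of which contains a move and gives every bank exactly one turn. The order may differ between rounds.

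**Theorem 4.3.** *Random Schedules.* Suppose that each turn goes to a uniformly random bank, independently of the past. In every economy and from every initial partition, the expected number of turns until stability is $O(n^7)$, with an absolute constant.

### 4.2 Tokens and Exchanges

Both lower bounds come from simulating a combinatorial process. Fix integers $m,W\ge1$ and a finite set of *tokens* with integer weights in $[1,W]$. A *load* is a set $X$ of tokens with total weight $w(X)\le W$.

**Definition 4.1.** *Exchange.* Let $X_1,\dots,X_m$ be pairwise disjoint loads. An exchange at position $j$ replaces $X_j$ by a strictly lighter load $Y$ that is disjoint from all of $X_1,\dots,X_m$. If $j\ge2$, the exchange may also *hand down* the old $X_j$, which then replaces $X_{j-1}$ whatever its weight.

**Proposition 4.4.** *Simulation.* In every environment there is an economy of distressed banks, one for each token and $4m+7$ others, with the following properties.

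(a) Every finite sequence of exchanges starting from $(\varnothing,\dots,\varnothing,X)$ is reproduced by best responses starting from $\{N\}$, with at least one move per exchange.

(b) Assets and shortfalls are integer multiples of two respective units, with multipliers $O((nW)^{12})$. The constant depends only on the environment.

Handing down lets a small improvement at position $j$ cancel all progress at position $j-1$. For example, the smallest nontrivial case of Appendix C.1 takes $(w(X_1),w(X_2))$ through
$$(0,17),\ (17,16),\ (8,16),\ (0,16),\ (0,15),\ (15,14),\ (10,14),\ (0,14),\ (0,0).$$

### 4.3 Proof Outline of Theorems

Position $j$ is represented by a large bank, the *carrier* $z_j$. It shares a cluster with a small bank, its *host*, and with the tokens of $X_j$. The host benefits the carrier, while the tokens harm it slightly. One spare host holds the next load $Y$, and the carrier moves there because $Y$ is lighter.

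Two *escorts* follow the carrier, and each does some work first. The *lure* holds the abandoned cluster just above the level of $z_{j-1}$. It attracts that carrier and then departs, which hands down the load. The *loader* holds an abandoned cluster at a level that attracts tokens from a *depot*. When it departs, unwanted tokens return to the depot. This prepares the next load.

All positions draw on one pool of tokens, so the exchanges can enumerate ways of distributing the pool among the carriers. With $\Theta(n/\log n)$ carriers, almost all banks are tokens, and this gives Theorem 4.1.

Random turns defeat any such construction. A large seller is soon given a turn while outside a top cluster, or else all willing entrants gather around it. A bounded potential limits how often the first event occurs, and the second settles a cluster.

### 4.4 Interpretation of Assumptions

Every bank in our examples satisfies $\max\{\bar\theta,\varepsilon\}<\theta^i<1$. It is therefore compliant before the shock and solvent after it.

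In their Section 4.4, WYW assume that the mean shortfall is nonnegative, that some shortfall is nonpositive, and that $d(S)\le\sum_{i\in S}L^i$. To meet these conditions, add one bank with shortfall zero and sufficiently small assets. It always has $x^i<0$ and never moves. Our schedules rest on finitely many strict inequalities, so they remain valid. The last condition holds because $d(S)\le\max_{i\in S}L^i$ when all shortfalls are nonnegative.

## 5 Discussion

The lower bounds are worst-case statements. They use banks of very different sizes, and some moves yield very small gains. They exclude a general speed guarantee based on incentives alone, and Theorem 4.3 shows that the delay also needs an unfavorable order.

Our notion of stability concerns single banks, so a stable partition need not be the terminal partition of WYW's group process. We have not optimized the exponent in Theorem 4.3. We also do not know the worst case when the same order is repeated in every round.

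## 6 Conclusion

In the one-industry model, individual best responses with consent always stop, but they can visit a $2^{-O(n)}$ fraction of all partitions first. Giving each bank a turn in each round leaves an exponential worst case. Uniformly random turns give polynomial expected time for all balance sheets.

## A Proof of Equilibrium Properties

### A.1 Proof of Lemma 3.1

(a) The value $H_{T+i}(d(T))=f_i(d(T))$ has the sign of $L^i-d(T)$. The value $H_{T+i}(L^i)=H_T(L^i)$ has the opposite sign.

(b) If $i$ leaves $S$, then $H_{S\setminus\{i\}}(d(S))=-x^i\le0$.

(c) A distressed bank has $0<d(\{i\})<L^i$. By (a), joining a cluster that admits it also gives a level at most $L^i$. If either option is an improvement, its current level is below $L^i$, so $x^i>0$. ∎

### A.2 Proof of Lemma 3.2

Let $t$ be the mover's new level. Its old cluster had level below $t$, and any cluster it joins had level at most $t$. So every bank previously at level $t$ or above keeps its level, and at least one more bank reaches $t$. The list of the banks' levels, sorted in decreasing order, rises lexicographically. ∎

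### A.3 Proof of Lemma 3.3

(a) Previously settled clusters take no part in any move. Active banks outside $C$ have shortfalls below $t$, so $C$ does not admit them. Let $i\in C$, and let $T$ be a possibly empty set of active banks outside $C$. Then $H_{T+i}(t)\le H_{\{i\}}(t)\le0$, so $i$ cannot gain by leaving.

(b) All active clusters now have level at most zero, with equality exactly when all members have shortfall zero. A bank with $L^i=0$ can reach level zero alone, so its best response leads to such a cluster. A bank with $L^i<0$ has $d(\{i\})>L^i$, so by Lemma 3.1(a) its only possible best response is to stand alone. Thus a mover of the first kind stays at level zero, and a mover of the second kind stays alone. Neither moves again. ∎

## B Proof of Proposition 4.4

### B.1 The Economy

Fix $\kappa>0$ with $7\kappa<\min\{1-\varepsilon,(1-\bar\theta)\varepsilon/\bar\theta\}$. Every shortfall in $(0,7\kappa]$ corresponds to a leverage ratio in $(\max\{\bar\theta,\varepsilon\},1)$.

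For this economy we measure shortfalls and levels in units of $\kappa$. This replaces $g(t)$ by $g(\kappa t)/\kappa$, which we again call $g$. It is a fixed, strictly increasing Lipschitz function on $[0,7]$ with $g(0)=0$. All implied constants below depend only on this function.

Let $V$ be the total token weight plus $3W(m+1)$. Let $Q$ be the least multiple of $m+1$ that is at least $\max\{5V,Q_0\}$, where $Q_0$ is a sufficiently large constant. Put
$$\eta=Q^{-6},\quad \sigma=Q^{-4},\quad \Delta=\frac1{m+1},\quad \ell_j=5+(j+1)\Delta,\quad e_j=\ell_{j-1}+\frac\sigma2 .$$
Thus $\ell_{-1}=5$, $\ell_m=6$ and $\Delta\ge1/Q$. The banks are as follows, with assets in the last three rows rounded down to multiples of $\eta$.

| Bank | Shortfall | Assets |
|---|---|---|
| token of weight $w$ | $4$ | $w\eta$ |
| blocker $v$ | $4$ | $4V\eta$ |
| each of $m+1$ hosts | $7$ | $3W\eta$ |
| depot bank $D$ | $1$ | $Q^6$ |
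| carrier $z_j$, $-1\le j\le m$ | $\ell_j+\sigma$ | $(g(\ell_j)-7W\eta)/\sigma$ |
| loader $u_j$, $-1\le j\le m$ | $\ell_j$ | $g(3)/(\ell_j-3)$ |
| lure $y_j$, $1\le j\le m$ | $\ell_j$ | $g(e_j)/(\ell_j-e_j)$ |

There are $4m+7$ banks besides the tokens. The blocker and the banks of index $0$ and $-1$ serve only to start the process. Since $Q=O(nW)$, part (b) holds with units $\eta$ and $\sigma$.

Call the tokens, the hosts and the blocker *small*. Their assets total $5V\eta\le Q^{-5}$, so any set of them contributes at most $7Q^{-5}$ in absolute value to $H_S$ on $[0,7]$.

Loaders and lures are *escorts*. A loader has assets $\Theta(1)$ and a lure has assets $\Theta(1/\Delta)$, so all escorts together have assets $O(Q^2)$. Each carrier has assets $\Theta(Q^4)$.

### B.2 Levels

**Lemma B.1.**

(a) A cluster of small banks has level below $1/2$.

(b) A cluster containing $D$ has level in $(1/2,2)$.

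(c) One loader with any set of small banks has level in $(2,4)$.

(d) The lure $y_j$ with any set of small banks has level in $(\ell_{j-1},\ell_{j-1}+\sigma)$. Adding $u_j$ raises the level above $\ell_{j-1}+\sigma$.

(e) A cluster of small banks and escorts of index at most $j$ has level below $\ell_j-\Delta/4$.

(f) A cluster without $D$ whose only carrier is $z_j$ has level in $(\ell_j-\Delta/4,\ell_j+\Delta/4)$.

**Proof.** (a) We have $H_S(1/2)\le7Q^{-5}-g(1/2)<0$.

(b) At $t=1/2$ and $t=2$, the term $f_D(t)$ has absolute value at least $Q^6/2$. The other terms total $O(Q^5)$.

(c) We have $H_S(3)=O(Q^{-5})$, and the slope of $H_S$ is bounded away from zero.

(d) In the same way, the first level is $e_j+O(Q^{-5})=e_j+o(\sigma)$. At $t=\ell_{j-1}+\sigma$ this cluster has $|H_S(t)|=O(Q\sigma)=O(Q^{-3})$, whereas $f_{u_j}(t)=\Omega(1/Q)$.

(e) At $t=\ell_j-\Delta/4$, escorts of lower index contribute negatively. The lure $y_j$ contributes at most $g(e_j)/2$, and the loader $u_j$ at most $g(3)/8$. Since $3<t$ and $e_j<t$, we get $H_S(t)\le7Q^{-5}-\frac38g(t)<0$.

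(f) At $t=\ell_j\pm\Delta/4$, we have $|f_{z_j}(t)|=\Omega(Q^3)$. The other terms total $O(Q^2)$. ∎

A *$j$-cluster* consists of $z_j$, one host, a load, and any subset of the escorts of index $j$. Write $\lambda_j=d(\{z_j\})$.

**Lemma B.2.**

(a) Every $j$-cluster $C$ satisfies $\ell_j-8W\eta/A_{z_j}\le\lambda_j<d(C)<\ell_j$.

(b) Of two $j$-clusters, one with a strictly lighter load has a strictly higher level.

(c) If $T$ consists of $v$, any other small banks and possibly $u_j$, then $d(T+z_j)<\lambda_j$.

**Proof.** (a) By construction, $-8W\eta\le H_{\{z_j\}}(\ell_j)\le-7W\eta$. The slope of this function is at most $-A_{z_j}$, so $\ell_j-8W\eta/A_{z_j}\le\lambda_j<\ell_j$. In particular $\lambda_j>4.9$.

At $\lambda_j$, the host and load together contribute at least $3W\eta-2W\eta>0$, and the escorts contribute nonnegatively. At $\ell_j$, the host and load contribute at most $6W\eta$, and the escorts contribute zero. Hence $H_C(\lambda_j)>0>H_C(\ell_j)$.

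(b) On $[\lambda_j,\ell_j]$, the escorts of index $j$ contribute between zero and
$$O(Q)\cdot 8W\eta/A_{z_j}=O(\eta Q^{-2}).$$
Lightening the load adds at least $0.9\eta$. So the function $H$ of the lighter cluster is positive at the level of the heavier one.

(c) At $\lambda_j$, the blocker contributes at most $-3.6V\eta$, the hosts at most $2.1V\eta$, the tokens at most zero, and $u_j$ less than $\eta$. Hence $F_T(\lambda_j)<0$. ∎

### B.3 Best Responses

Every partition below consists of three kinds of cluster:

- the *depot*, which is the cluster of $D$;
- *carrier clusters*, each containing exactly one carrier and not $D$;
- at most one *open cluster*, containing neither a carrier nor $D$.

**Lemma B.3.** In such a partition the following rules hold.

(R1) Consider a token or the blocker. If it is in the depot and the open cluster consists of one loader and small banks, its best response is to join the open cluster. If it is in an open cluster of small banks, its best response is to join the depot.

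(R2) Consider an escort of index $j$ whose level is below $\ell_j-\Delta/4$. Suppose that $z_j$ is in a carrier cluster of level below $\ell_j$, and that no open cluster contains an escort of index above $j$. Then its best response is to join $z_j$.

(R3) The depot and the other carrier clusters either do not admit $z_j$ or would give it a level below $\lambda_j$.

**Proof.** (R1) Carrier clusters have level above $4$ and do not admit the bank. Lemma B.1(a)–(c) ranks the other options and shows that the stated destination admits it.

(R2) The cluster of $z_j$ admits the escort and gives it a level above $\ell_j-\Delta/4$. Carrier clusters of higher index do not admit it. All other options give less than $\ell_j-\Delta/4$, by Lemma B.1(b), (e) and (f).

(R3) The depot gives a level below $2$. A carrier cluster of higher index has level above $\ell_j+\sigma$ and does not admit $z_j$. A carrier cluster $T$ of lower index has $F_T(\lambda_j)\le-\Omega(Q^3)+O(Q^2)<0$. ∎

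For pairwise disjoint loads, the *rest state* $(X_1,\dots,X_m;Y)$ has the following clusters:

- for $1\le j\le m$, the $j$-cluster with load $X_j$ and both escorts;
- an open cluster consisting of one host and $Y$;
- the pairs $\{z_0,u_0\}$ and $\{z_{-1},u_{-1}\}$;
- the depot, consisting of $D$, $v$ and all remaining tokens.

### B.4 Starting from a Single Cluster

For any disjoint loads $X,Y$, the following $O(n)$ best responses lead from $\{N\}$ to the rest state $(\varnothing,\dots,\varnothing,X;Y)$.

1. The loader $u_0$ leaves to stand alone, and one host joins it. Both are best responses by Lemma B.1(a)–(c). The tokens of $X$ and the blocker follow by (R1). Then $z_0$ leaves to stand alone, by Lemma B.2(c), and $u_0$ joins it by (R2). The open cluster now consists of a host, $X$ and $v$.

2. For $j=1,\dots,m-1$ in order, $z_j$ leaves to stand alone, by (R3) and Lemma B.2(c). A host from the depot joins it, since by Lemma B.1 this gives the host its highest level. Then $y_j$ and $u_j$ follow by (R2).

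3. The blocker returns to the depot by (R1). The carrier $z_m$ joins the open cluster, by (R3) and Lemma B.2(a). Its escorts follow by (R2). No open cluster remains.

4. The loader $u_{-1}$ leaves to stand alone, because no carrier cluster admits it. The blocker follows by (R1). Then $z_{-1}$ leaves to stand alone, by (R3) and Lemma B.2(c), and $u_{-1}$ joins it by (R2). The open cluster is now $\{v\}$.

5. The companions of $D$ are the last host and the tokens outside $X$. At the depot's level $t\in(1/2,2)$, their contribution is positive and at most $7V\eta$, while $f_v(t)>8V\eta$. So $D$ gains by joining $v$, which admits it, and loses by standing alone. No carrier cluster admits $D$. Hence $D$ joins $v$, and its old cluster becomes the open cluster. The tokens there that are not in $Y$ follow $D$ by (R1).

### B.5 Carrying Out an Exchange

Start from a rest state $(X_1,\dots,X_m;Y)$ with $w(Y)<w(X_j)$. Let $Z$ be any load disjoint from the $m$ loads that result from the desired exchange. The following best responses perform the exchange and leave $Z$ in the open cluster.

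1. The carrier $z_j$ joins the open cluster. It is admitted by Lemma B.1(a), and this is its best response by Lemma B.2(a), (b) and (R3). Its old cluster becomes the open cluster.

2. If the load is not handed down, put $k=j$ and go to step 3. Otherwise put $k=j-1$ and make three moves.
   - The loader $u_j$ follows $z_j$ by (R2). The open cluster now consists of $y_j$, a host and $X_j$.
   - By Lemma B.1(d), this cluster admits $z_{j-1}$ and gives it a level above $\ell_{j-1}$. So $z_{j-1}$ joins it, by Lemma B.2(a) and (R3).
   - The lure $y_j$ follows $z_j$ by (R2). This leaves $z_{j-1}$ in a $(j-1)$-cluster with load $X_j$.

3. The open cluster now consists of $y_k$, $u_k$, a host and the old load $X_k$. First $y_k$ follows $z_k$ by (R2). The tokens of $Z\setminus X_k$ are in the depot, and they join the open cluster by (R1). Then $u_k$ follows $z_k$ by (R2). Finally, the tokens of $X_k\setminus Z$ join the depot by (R1).

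The result is the required rest state. Given a sequence of exchanges, choose $Y$ in B.4 to be the new load of the first exchange. Choose each $Z$ to be the new load of the next exchange, and take $Z=\varnothing$ at the end. This proves part (a). ∎

## C Proof of Theorems

### C.1 Proof of Theorem 4.1

**Proof of (a).** An $n$-element set has fewer than $(0.792\,n/\ln(n+1))^n$ partitions (Berend and Tassa, 2010). Apply Lemma 3.2.

**A long sequence of exchanges.** Fix $m,r\ge1$, and put $M=m+1$, $W=2M^{r+1}$ and $q=\lceil\log_2W\rceil$. Use two kinds of token:

- *digit tokens* $(k,a)$ of weight $2aM^k$, for $0\le k\le r$ and $1\le a\le m$;
- *reserve tokens* of weights $1,2,4,\dots,2^{q-1}$.

For each integer $0\le s<W$, let $R(s)$ be the set of reserve tokens with total weight $s$. A *$j$-word* is a load of the form
$$\{(0,a_0),\dots,(r-1,a_{r-1}),(r,j)\}.$$
By uniqueness of base-$M$ expansions, the $j$-words have distinct even weights, all strictly between $2jM^r$ and $2(j+1)M^r$.

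We define a procedure $\mathrm{Run}(j)$, which starts under three conditions:

- each position $i>j$ holds an $i$-word;
- position $j$ holds a reserve load heavier than every $j$-word;
- all lower positions are empty.

It ends with positions $1,\dots,j$ empty and the others unchanged.

For each $k<r$, the higher positions hold $m-j$ of the tokens $(k,a)$. So exactly $J=j^r$ of the $j$-words avoid their loads. List these as $S_1,\dots,S_J$ in decreasing order of weight. For $p=1,\dots,J$, do the following.

1. Exchange the load at position $j$ for $S_p$. If $j\ge2$, hand down the old load and execute $\mathrm{Run}(j-1)$.
2. Exchange $S_p$ for $R(w(S_p)-1)$ if $p<J$, and for $\varnothing$ if $p=J$. Do not hand down.

We check these exchanges by induction on $j$. Before step 1, position $j$ holds only reserve tokens and the lower positions are empty, so $S_p$ is disjoint from all current loads. It is lighter than the reserve load, by assumption when $p=1$ and because $w(S_p)\le w(S_{p-1})-2$ otherwise. The load handed down is heavier than $S_p$, hence heavier than every $(j-1)$-word, so $\mathrm{Run}(j-1)$ can start. Before step 2 no position holds a reserve token, so that exchange is also valid.

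Start $\mathrm{Run}(m)$ from $(\varnothing,\dots,\varnothing,R(W-1))$. Each $\mathrm{Run}(j)$ with $j\ge2$ calls $\mathrm{Run}(j-1)$ exactly $j^r$ times, so there are at least $(m!)^r$ exchanges. Proposition 4.4 turns them into at least $(m!)^r$ best responses among
$$(r+5)m+q+7$$
banks. Given $n$ and $r$, take the largest $m$ for which this number is at most $n$, and add unused tokens of weight one to reach $n$. Then $(r+5)m=n-O(r\log n)$.

**Proof of (b).** Choose $r+5=\lceil5\ln n\rceil$. Then $m=(1+o(1))\,n/(5\ln n)$ and $rm=n-5m-O(\log^2n)$. Therefore
$$r\ln(m!)\ \ge\ rm(\ln m-1)\ =\ n\Big(\ln\frac{n}{\ln n}-\ln5-2+o(1)\Big).$$
The claim follows because $5e^2<37$.

**Proof of (c).** Fix $r$ with $r/(r+5)>1-\delta$. Then $(m!)^r\ge n^{(1-\delta)n}$ for large $n$. Since $W\le2n^{r+1}$, Proposition 4.4(b) gives the bound on the data. ∎

### C.2 Proof of Theorem 4.2

**Proof of (a).** Suppose that $k$ banks are active, at least one of them distressed. The top level never falls and has at most $2^k-1$ possible values. Unless a cluster settles earlier, one of the next $2^k-1$ rounds therefore has a constant top level $t$. Let $C$ be a top cluster at the start of that round. No member leaves it during the round.

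After its turn, a distressed active bank has level at least $d(\{i\})$. Hence $t>0$ and $d(\{i\})\le t$ for all active banks.

Every active bank with $L^i>t$ belongs to $C$ throughout the round, since otherwise its first turn would raise the top level. Any cluster of level $t$ contains such a bank, because its sales total $g(t)>0$. So $C$ is the only top cluster. An active bank with $L^i=t$ can reach level $t$ by joining $C$, and is therefore in $C$ after its turn. By Lemma 3.3(a), $C$ is settled at the end of the round.

If none of the $k$ active banks is distressed, at most $k$ moves remain by Lemma 3.3(b). Every round that starts from an unstable partition contains a move, so $k\le2^k-1$ rounds suffice. The total is at most $\sum_{k=1}^n(2^k-1)<2^{n+1}$.

**Proof of (b).** Take $m=1$, $q=\lfloor(n-11)/2\rfloor$ and $W=2^q$. Use two disjoint sets of tokens, each with weights $1,2,4,\dots,2^{q-1}$, and one unused token if needed. Drawing from the two sets alternately gives loads of weights $W-1,W-2,\dots,0$, hence $W-1$ exchanges.

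Begin with B.4. In each exchange of B.5, no bank moves twice and no host moves. We complete the exchange to a round by giving one turn to each bank that does not move in it. The old host of $z_1$ has its turn just before $z_1$ moves. All the others have theirs just after $z_1$ moves. We check that none of these banks has a move.

Each host has its turn while in the cluster of $z_1$, and all its alternatives are lower by Lemma B.1. Just after $z_1$ moves, the open cluster contains $y_1$ and $u_1$, so its level exceeds $\ell_0+\sigma$. Thus every cluster except the depot has level above $4$, and the following hold.

- Tokens outside the depot have negative sales and cannot move.
- No other cluster admits a member of the depot. Small banks lose by standing alone, and so does $D$, whose companions all have positive sales.
- The open cluster does not admit $z_0$ or $z_{-1}$. Each is better off with its loader than alone, and (R3) excludes its other options.
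- Neither the open cluster nor a carrier cluster of higher index admits $u_0$ or $u_{-1}$. Their other options are lower by Lemma B.1. ∎

### C.3 Proof of Theorem 4.3

Let $U$ be the set of active banks, and suppose that it contains a distressed bank. We show that some cluster settles within $O(n^6)$ expected turns. There are at most $n$ settlements. The at most $n$ moves that remain afterwards, by Lemma 3.3(b), take $O(n^2)$ expected turns. The theorem then follows.

**A bounded potential.** First wait until every bank in $U$ has had a turn, which takes $O(n\log n)$ expected turns. The top level $t_0$ is then positive and at least $d(\{i\})$ for every $i\in U$. Put $\gamma=g(t_0)>0$. Then $f_i(t)\le\gamma$ for all $i\in U$ and $t\ge t_0$.

If $S\subseteq U$ has level $t\ge t_0$, the equation $F_S(t)=g(t)$ gives
$$\gamma\le g(t)\le n\gamma,\qquad \min_{i\in S}f_i(t)\ge-n\gamma,\qquad \max_{i\in S}f_i(t)\ge\gamma/n. \tag{C.1}$$
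Define
$$\Psi(t)=\sum_{i\in U}\max\{f_i(t),-n\gamma\}-g(t).$$
Each term is nonincreasing in $t$. At the top level, $\Psi$ lies in $[-(n^2+n)\gamma,\,n\gamma]$, so its total decrease is at most $3n^2\gamma$.

**Trials.** Divide the subsequent turns into trials. At the start of a trial, let $t_1$ be the top level. By (C.1), choose a member $z$ of a top cluster with $f_z(t_1)\ge\gamma/n$. The trial ends with the next turn of $z$, so its conditional expected length is $n$.

Call $z$ *exposed* when some top cluster does not contain it. Let $\tau$ be the first moment, from the start of the trial, at which $z$ is exposed or every other bank in $U$ has had a turn. The trial *succeeds* if it ends with the turn immediately after $\tau$.

With probability at least $1/n$, bank $z$ is the last member of $U$ to receive a turn, in which case it has no turn up to $\tau$. Given the history up to $\tau$, the next turn goes to $z$ with probability $1/n$. So each trial succeeds with conditional probability at least $1/n^2$.

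Consider a successful trial, and let $t_2$ be the top level at $\tau$.

*Case 1: $z$ is exposed at $\tau$.* We claim that $\Psi$ falls by at least $\gamma/n$ during the trial. If $f_z(t_2)<0$, the term of $z$ alone gives this decrease. Otherwise, a top cluster $C$ not containing $z$ admits it. After the turn of $z$, the top level is at least $t_3=d(C+z)\ge t_2$. By (C.1), the terms of $C+z$ in $\Psi$ are not truncated on $[t_2,t_3]$. Hence
$$\Psi(t_2)-\Psi(t_3)\ \ge\ H_{C+z}(t_2)-H_{C+z}(t_3)\ =\ f_z(t_2).$$
Also $\Psi(t_1)-\Psi(t_2)\ge f_z(t_1)-f_z(t_2)$. Adding the two inequalities proves the claim.

*Case 2: $z$ is not exposed at $\tau$.* Then every other active bank has had a turn, and the cluster of $z$ has been the only top cluster throughout. Let $i\ne z$ be active with $L^i\ge t_2$, and consider its last turn up to $\tau$. The top cluster at that time either contained $i$ or admitted it. So after the turn, the level of $i$ was at least the previous top level. By Lemma 3.1(b), no other cluster had risen. Thus $i$ was in a top cluster, which was that of $z$, and neither bank has moved since. By Lemma 3.3(a), this cluster is settled at $\tau$.

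Case 1 occurs at most $3n^3$ times, so $3n^3+1$ successes force a settlement. The expected number of trials is at most $n^2(3n^3+1)$, and the expected number of turns is $O(n^6)$. ∎
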